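\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\LKF}{L_{\rm KF}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The Sharp Convergence Rate of Gradient Descent\\ for the Kalman Gain}
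\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the convergence rate of gradient flow on the innovations loss of a linear filter depends on the initial gain. The answer is governed by one integer $d$, computed from the ranks of the observability matrices of $(A,CA)$: over initial gains with excess loss at most $\alpha$, the best geometric rate is of order $\min\{1,\alpha^{1-d}\}$, and we give matching upper and lower bounds on the convergence time. In particular, a single rate works for all stabilizing gains whenever there are at most two outputs, and generically fails when there are three or more outputs and more states than outputs. We also give a rate in closed form, answering a question of Belabbas and Olshevsky. Only the usual detectability and stabilizability conditions are assumed.
\end{abstract}

\section{Introduction}

A filter gain can be tuned by descending the mean-square one-step prediction error, known as the \emph{innovations loss}. This loss can be estimated from measurements alone, so the method is attractive when the noise covariances are unknown and the Riccati equation cannot be formed. In that situation one usually starts from a gain that is known to be stabilizing but may perform poorly. It is then important to know how much a poor start slows down the descent.

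For the filter in one-step lookahead form, Talebi, Taghvaei and Mesbahi \cite{talebi2022,talebi2023} proved geometric convergence to the Kalman gain under observability. They obtain gradient dominance on each sublevel set, and point out in \cite{talebi2022} that the singularity of $C^\T C$ stands in the way of a global inequality. For the standard predictor--corrector form, Belabbas and Olshevsky \cite{bo2025} factored the gradient into an observability Gramian and a cross-covariance. They proved that gradient flow converges geometrically when $(A,CA)$ is observable and both noise covariances are positive definite. Their rate involves two constants defined by optimization over a sublevel set, and they ask for a bound that avoids this. Such a bound is available for a modified, finite-horizon objective \cite{li2023}. More recently, Simpson and Diehl \cite{simpson2026} showed for observable systems in innovation form that the limiting prediction error has a unique stationary point, and deduced the statistical consistency of local minimizers. To our knowledge, the dependence of the rate on the initial gain has not been determined, nor has it been decided whether such a dependence is necessary.

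The corresponding questions for LQR are better understood. With a nonsingular initial covariance, the discrete-time LQR cost is globally gradient dominated \cite{fazel2018}, while the continuous-time cost is not \cite{sontag2025}. With a singular covariance, the continuous-time gradient flow can even reach the stability boundary in finite time \cite{liu2026}. These results do not settle the filtering problem, whose dual is a discrete-time LQR problem with a covariance of rank at most the number of outputs.

In this paper we find the exact order of the rate and of the worst-case convergence time. Both are controlled by an integer $d$, which measures how large a stabilizing gain can be for a given loss: gains with excess loss $\alpha$ have norm at most of order $\alpha^{d/2}$, and this order is attained. When $d\geq 2$, the loss therefore has long shallow valleys, and leaving them takes time of order $\alpha^{d-1}$. We show that these valleys are the only obstacle to fast convergence. When $d\leq 1$, the loss is globally gradient dominated, even though the observability Gramian may come arbitrarily close to being singular. Along the way we obtain a closed-form rate and remove the observability assumption of \cite{bo2025}, identifying the limit of the flow for every detectable system.

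\section{Problem Statement}\label{sec:setting}

We follow the setting of \cite{bo2025}. The state $x_t\in\R^n$ and the measurement $y_t\in\R^p$ obey
\[
x_{t+1}=Ax_t+w_t,\qquad y_{t+1}=Cx_{t+1}+v_{t+1},
\]
where $w_t$ and $v_t$ are independent zero-mean white noises with covariances $Q_w\succeq 0$ and $R_v\succ 0$. A gain $L\in\R^{n\times p}$ defines the filter
\[
\delta_{t+1}=y_{t+1}-CA\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+L\delta_{t+1}.
\]
With $\rho$ denoting the spectral radius, we write
\[
G:=CA,\qquad F(L):=A-LG,\qquad \cS:=\{L\mid \rho(F(L))<1\}.
\]
For $L\in\cS$, the steady-state covariance $P=P(L)$ of $x_t-\hat x_t$ solves
\begin{equation}\label{eq:P}
P=F(L)PF(L)^\T+Q_\eta(L),\qquad Q_\eta(L):=(I-LC)Q_w(I-LC)^\T+LR_vL^\T .
\end{equation}
Put $P^-(L):=AP(L)A^\T+Q_w$. The covariance of the innovation $\delta_t$, and the cross-covariance of $x_t-\hat x_t$ with $\delta_t$, are
\[
\Sigma_\delta(L)=CP^-(L)C^\T+R_v,\qquad K(L)=P^-(L)C^\T-L\Sigma_\delta(L).
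\]
The innovations loss is $J(L):=\Tr\Sigma_\delta(L)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The pair $(A,C)$ is detectable, the pair $(A,Q_w^{1/2})$ is stabilizable, and $CA\neq 0$.
\end{assumption}

The last condition only excludes the case in which $J$ is constant. The first two are the classical conditions under which the Riccati equation has a stabilizing solution \cite[Chapter 4]{anderson1979}. Thus the Kalman gain $\LKF$ exists, belongs to $\cS$, and satisfies $K(\LKF)=0$. We write
\[
E(L):=J(L)-J(\LKF),\qquad \Sigma:=\Sigma_\delta(\LKF),
\]
and call $E$ the \emph{excess loss}. As in \cite{bo2025}, gradient descent refers to the flow
\begin{equation}\label{eq:flow}
\frac{d}{dt}L(t)=-\nabla J(L(t)),\qquad L(0)=L_0\in\cS,
\end{equation}
for the Frobenius inner product. We address three questions.
\begin{enumerate}
\item Does \eqref{eq:flow} converge under Assumption \ref{ass:main} alone, and can a rate be written in closed form?
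\item For which systems is there one geometric rate that is valid for every $L_0\in\cS$?
\item For the remaining systems, exactly how does convergence slow down as $J(L_0)$ grows?
\end{enumerate}

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The notation $X\lesssim Y$ means that $X$ is at most $Y$ times a positive constant depending only on $(A,C,Q_w,R_v)$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. These constants never depend on a gain.

\section{A Lower Bound on the Gradient of the Innovations Loss}\label{sec:gradient}

Our first result requires a few standard objects. For $L\in\cS$, the observability Gramian of $(F(L),G)$ is
\[
W_o(L):=\sum_{k\geq 0}(F(L)^\T)^kG^\T G\,F(L)^k .
\]
Let $\cO_k$ be the matrix obtained by stacking $G,GA,\dots,GA^{k-1}$, and set
\[
r_k:=\rank\cO_{k+1}-\rank\cO_k\quad(k\geq 0),\qquad \rank\cO_0:=0 .
\]
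Let $\nu\geq 1$ be the first $k$ with $r_k=0$, so that $\cN:=\ker\cO_\nu$ is the unobservable subspace of $(A,CA)$. We denote by $\Pi$ the orthogonal projection onto $\cN^\perp$ and by $\sigma$ the smallest nonzero singular value of $\cO_\nu$. All of these depend on $A$ and $C$ only. Finally, let $\lambda_v:=\lambda_{\min}(R_v)$.

\begin{theorem}\label{thm:closed}
For every $L\in\cS$, we have $\|\nabla J(L)\|_F^2\geq \mu_0(L)E(L)$, where
\[
\mu_0(L):=\frac{4\lambda_v\sigma^4}{\|W_o(\LKF)\|\,\bigl(2+J(L)/\lambda_v\bigr)^{2\nu-2}} .
\]
If $Q_w\succ0$, then
\begin{equation}\label{eq:closed}
\mu_0(L)\geq \frac{4\lambda_{\min}(Q_w)\lambda_v\sigma^4}{\|A\|^2J(L)\,\bigl(2+J(L)/\lambda_v\bigr)^{2\nu-2}} .
\end{equation}
\end{theorem}

We will see that $\mu_0(L_0)$ is a convergence rate for \eqref{eq:flow}. The right-hand side of \eqref{eq:closed} involves neither a sublevel set nor the Kalman gain, so it is a bound of the kind requested in \cite{bo2025}. The noise levels have to appear, since multiplying both covariances by a constant rescales time.

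\subsection{Proof of Theorem \ref{thm:closed}}

We start by comparing the losses of two gains. The identity below is the filtering version of the cost difference formula of \cite{fazel2018}. Among its consequences, \eqref{eq:grad} is the gradient formula of \cite{bo2025}, and \eqref{eq:excess} appears in lookahead form in \cite{simpson2026}. We include the proof because our assumptions are weaker.

\begin{lemma}\label{lem:difference}
Let $L,L+D\in\cS$. Then
\begin{equation}\label{eq:difference}
J(L+D)-J(L)=\Tr\Bigl(W_o(L+D)\bigl[D\Sigma_\delta(L)D^\T-DK(L)^\T-K(L)D^\T\bigr]\Bigr).
\end{equation}
Consequently, for every $L\in\cS$,
\begin{align}
\nabla J(L)&=-2W_o(L)K(L),\label{eq:grad}\\
E(L)&=\Tr\bigl(W_o(L)(L-\LKF)\Sigma(L-\LKF)^\T\bigr)\geq 0,\label{eq:excess}\\
E(L)&\leq \Tr\bigl(W_o(\LKF)K(L)\Sigma_\delta(L)^{-1}K(L)^\T\bigr).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Let $P,P^-,\Sigma_\delta,K$ be evaluated at $L$, and let $Z$ be the matrix in square brackets in \eqref{eq:difference}. For any gain $L'$,
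\[
F(L')PF(L')^\T+Q_\eta(L')=P^--L'CP^--P^-C^\T L'^\T+L'\Sigma_\delta L'^\T .
\]
The right-hand side is quadratic in $L'$ and equals $P$ at $L'=L$. Expanding it around $L$ shows that it equals $P+Z$ at $L'=L+D$. Subtracting this from equation \eqref{eq:P} for $L'=L+D$ gives
\[
P(L')-P=F(L')\bigl(P(L')-P\bigr)F(L')^\T+Z .
\]
Therefore $J(L')-J(L)=\Tr\bigl(G(P(L')-P)G^\T\bigr)=\Tr(W_o(L')Z)$, which is \eqref{eq:difference}.

Letting $D\to0$ gives \eqref{eq:grad}. Applying \eqref{eq:difference} with base point $\LKF$, where the cross-covariance vanishes, gives \eqref{eq:excess}. For \eqref{eq:upper}, take $D=\LKF-L$ and use
\[
Z=(D-K\Sigma_\delta^{-1})\Sigma_\delta(D-K\Sigma_\delta^{-1})^\T-K\Sigma_\delta^{-1}K^\T\succeq -K\Sigma_\delta^{-1}K^\T .\qedhere
\]
\end{proof}

We next separate out the part of the gain that the loss does not see. Let the columns of $U\in\R^{n\times m}$ be an orthonormal basis of $\cN^\perp$, so that $\Pi=UU^\T$. To a gain $L$ we associate
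\[
\Delta:=U^\T(L-\LKF)\in\R^{m\times p}.
\]
Put $\bar A:=U^\T AU$, $\bar G:=GU$ and $\bar F(\Delta):=\bar A-(U^\T\LKF+\Delta)\bar G$. On the open set $\cD:=\{\Delta\mid\rho(\bar F(\Delta))<1\}$, define
\begin{equation}\label{eq:f}
f(\Delta):=\sum_{k\geq0}\bigl\|\bar G\bar F(\Delta)^k\Delta\Sigma^{1/2}\bigr\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:reduction}
The pair $(\bar A,\bar G)$ is observable, and its observability matrices have the same ranks as the $\cO_k$. A gain $L$ belongs to $\cS$ if and only if $\Delta\in\cD$, and in that case
\[
W_o(L)=\Pi W_o(L)\Pi,\qquad E(L)=f(\Delta),\qquad \nabla J(L)=U\nabla f(\Delta).
\]
\end{lemma}

\begin{proof}
The subspace $\cN$ is invariant under $A$ and is annihilated by $G$. Hence, for every $L$, the matrix $F(L)$ agrees with $A$ on $\cN$. It follows that $G=\bar GU^\T$ and $U^\T F(L)=\bar F(\Delta)U^\T$, so
\begin{equation}\label{eq:intertwine}
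GF(L)^k=\bar G\bar F(\Delta)^kU^\T\qquad(k\geq0).
\end{equation}
Taking $L=0$ proves the first sentence. The spectrum of $F(L)$ is the union of the spectra of $\bar F(\Delta)$ and $A|_{\cN}$. The latter lies in the open unit disc because $\LKF\in\cS$, which proves the equivalence. The first identity follows from \eqref{eq:intertwine}, the second from \eqref{eq:intertwine} and \eqref{eq:excess}, and the third from the chain rule.
\end{proof}

The last ingredient says that a gain cannot destroy much observability without incurring a large loss. It rests on the telescoping identity for matrix powers that is also used in the coercivity proof of \cite{bo2025}.

\begin{lemma}\label{lem:gramian}
For every $L\in\cS$, we have $W_o(L)\succeq\kappa_0(L)\Pi$, where $\kappa_0(L):=\sigma^2(2+J(L)/\lambda_v)^{1-\nu}$.
\end{lemma}

\begin{proof}
Write $F=F(L)$ and $\beta=J(L)/\lambda_v$. By \eqref{eq:P},
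\begin{equation}\label{eq:Jdual}
J(L)=\Tr\bigl(W_o(L)Q_\eta(L)\bigr)+\Tr(CQ_wC^\T)+\Tr(R_v).
\end{equation}
In particular $J(L)\geq\Tr(W_o(L)LR_vL^\T)$, and so $\sum_{j\geq0}\|GF^jL\|^2\leq\beta$. Since $A-F=LG$,
\[
GA^k=GF^k+\sum_{j=0}^{k-1}(GF^jL)\,GA^{k-1-j}.
\]
Fix $z\in\R^n$ and let $s_k=\|\cO_kz\|$ and $b_k=\|GF^kz\|$. The Cauchy--Schwarz inequality gives $\|GA^kz\|\leq b_k+\sqrt\beta\,s_k$ for $k\geq1$. Hence
\[
s_{k+1}^2\leq s_k^2+(1+\beta)(b_k^2+s_k^2)\leq(2+\beta)(s_k^2+b_k^2).
\]
Starting from $s_1=b_0$, induction yields
\[
\sigma^2\|\Pi z\|^2\leq s_\nu^2\leq(2+\beta)^{\nu-1}\sum_{k<\nu}b_k^2\leq(2+\beta)^{\nu-1}z^\T W_o(L)z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
By Lemmas \ref{lem:reduction} and \ref{lem:gramian}, $W_o(L)$ vanishes on $\cN$ and has all eigenvalues at least $\kappa_0(L)$ on $\cN^\perp$. Using \eqref{eq:grad}, and then \eqref{eq:upper} with $\Sigma_\delta(L)\succeq\lambda_vI$, we get
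\[
\|\nabla J(L)\|_F^2\geq4\kappa_0(L)^2\|\Pi K(L)\|_F^2,\qquad
E(L)\leq\frac{\|W_o(\LKF)\|}{\lambda_v}\|\Pi K(L)\|_F^2 .
\]
These two inequalities prove the first claim. For the second, let
\[
Y=(I-\LKF C)^\T W_o(\LKF)(I-\LKF C)+C^\T C .
\]
The Lyapunov equation for the Gramian reads $W_o(\LKF)=A^\T YA$, and \eqref{eq:Jdual} gives $\Tr(YQ_w)\leq J(\LKF)\leq J(L)$. Thus $\|W_o(\LKF)\|\leq\|A\|^2J(L)/\lambda_{\min}(Q_w)$.
\end{proof}

\section{Convergence of Gradient Descent}\label{sec:convergence}

The rate in Theorem \ref{thm:closed} is explicit, but its dependence on the initial loss is in general not the true one. The true dependence is described by the integer
\begin{equation}\label{eq:d}
d:=\min\Bigl\{\,p-1,\ \min_{k\geq0}\,(k+r_k)\Bigr\}.
\end{equation}
It is determined by $A$ and $C$, and it is zero exactly when $p=1$. A generic pair $(A,C)$ has $\rank\cO_k=\min\{kp,n\}$, and then $d=\min\{p-1,\lceil n/p\rceil\}$.

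We measure the speed of the flow in two ways. The \emph{best rate} $\mu(\alpha)$ is the largest $\mu$ such that
\[
E(L(t))\leq e^{-\mu t}E(L_0)\quad\text{for all }t\geq0\text{ and all }L_0\in\cS\text{ with }E(L_0)\leq\alpha .
\]
Differentiating at $t=0$ in one direction, and integrating in the other, shows that $\mu(\alpha)$ is also the best constant in the gradient dominance inequality $\|\nabla J\|_F^2\geq\mu E$ on $\{E\leq\alpha\}$. The \emph{worst-case convergence time} is
\[
T(\alpha,\varepsilon):=\sup_{L_0\in\cS,\ E(L_0)\leq\alpha}\ \inf\{t\geq0\mid E(L(t))\leq\varepsilon\}.
\]
Our main result determines the order of both quantities for every system.

\begin{theorem}[Sharp Convergence of Gradient Descent]\label{thm:main}
Under Assumption \ref{ass:main}, the solution of \eqref{eq:flow} exists and stays in $\cS$ for all $t\geq0$. It satisfies
\[
\lim_{t\to\infty}L(t)=\Pi\LKF+(I-\Pi)L_0,\qquad E(L(t))\leq e^{-\mu_0(L_0)t}E(L_0).
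\]
In addition, the following hold.
\begin{enumerate}
\item For all $L\in\cS$,
\[
\|\nabla J(L)\|_F^2\gtrsim E(L)\bigl(1+E(L)\bigr)^{1-d}.
\]
\item For all $\alpha\geq2$,
\[
\mu(\alpha)\asymp\min\{1,\alpha^{1-d}\}.
\]
\item For all $\alpha\geq2$ and $0<\varepsilon\leq1/2$,
\[
T(\alpha,\varepsilon)\asymp
\begin{cases}
\log(1/\varepsilon)&\text{if }d=0,\\
\log\alpha+\log(1/\varepsilon)&\text{if }d=1,\\
\alpha^{d-1}+\log(1/\varepsilon)&\text{if }d\geq2.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Reading off from \eqref{eq:d} when $d\leq1$, we obtain the answer to our second question.

\begin{corollary}\label{cor:global}
The loss $J$ is gradient dominated on all of $\cS$, or equivalently one positive rate is valid for all $L_0\in\cS$, if and only if
\[
p\leq2,\qquad\text{or}\qquad\rank(CA)=1,\qquad\text{or}\qquad\rank\begin{pmatrix}CA\\CA^2\end{pmatrix}=\rank(CA).
\]
\end{corollary}

Let us compare these statements with \cite{bo2025}. When $(A,CA)$ is observable, $\Pi=I$ and the limit is $\LKF$, as proved there. Otherwise the flow still converges geometrically to a global minimizer of $J$, and it leaves unchanged exactly the part of the gain that has no effect on the loss.

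The rate in \cite{bo2025} is $4\kappa^2/c$, where $\kappa$ is the infimum of $\lambda_{\min}(W_o)$ and $c$ is the supremum of $E/\|K\|_F^2$ on the sublevel set $\{E\leq\alpha\}$. For $d\geq1$, inserting the gains of Lemma \ref{lem:coercivity}(2) below into \eqref{eq:excess} gives $\kappa\lesssim\alpha^{1-d}$ for large $\alpha$. Since $c$ is positive and nondecreasing in $\alpha$, that rate is at most of order $\alpha^{2-2d}$, the square of the true one. It can also tend to zero when the true rate does not, as the next example shows.

The example also illustrates the source of our lower bounds. Since $\frac{d}{dt}E=-\|\dot L\|_F^2$ along the flow, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
\|L(t')-L(t)\|_F^2\leq(t'-t)\,E(L(t))\qquad(t\leq t').
\end{equation}
Thus a gain that is far away but has moderate loss needs a long time to come back.

\begin{example}[Three outputs versus two]\label{ex:valley}
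Let $Q_w=I_4$, $R_v=I_3$, and consider
\[
A=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad
C=\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad
L=\begin{pmatrix}0&l_1&0\\1&0&l_3\\0&1&l_2\\0&0&1\end{pmatrix}.
\]
The pair $(A,CA)$ is observable, $(r_0,r_1,r_2)=(3,1,0)$, and $d=2$. We have $Gz=(z_1,z_3,z_4)^\T$ and $F(L)z=(z_2-l_1z_3,\,-l_3z_4,\,-l_2z_4,\,0)^\T$. Hence $F(L)^3=0$, every such $L$ is stabilizing, and
\[
z^\T W_o(L)z=z_1^2+z_3^2+(z_2-l_1z_3)^2+\bigl(1+l_2^2+(l_1l_2-l_3)^2\bigr)z_4^2 .
\]
Summing this form over the columns of $I-LC$ and of $L$, we find from \eqref{eq:Jdual} that
\[
J(L)=10+3\bigl(l_1^2+l_2^2+(l_1l_2-l_3)^2\bigr).
\]
The gain with $l_1=l_2=s$ and $l_3=s^2$ has loss $10+6s^2$ and norm at least $s^2$. By \eqref{eq:energy}, the flow needs time at least of order $s^2$ to halve its distance to $\LKF$. This time is linear in the initial loss, in agreement with Theorem \ref{thm:main}.

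Now delete the fourth state and the third output, so that $d=1$. The same computation gives $J(L)=7+3l_1^2$ and $z^\T W_o(L)z=z_1^2+z_3^2+(z_2-l_1z_3)^2$. The vector $z=(0,l_1,1)^\T$ shows that $\lambda_{\min}(W_o(L))\leq1/(1+l_1^2)$. Thus $4\kappa^2/c=O(\alpha^{-2})$, while by Corollary \ref{cor:global} the true rate is bounded away from zero.
\end{example}

We turn to the proof of Theorem \ref{thm:main}, working with the function $f$ of \eqref{eq:f}. Its main component is a quantitative form of the coercivity property established in \cite{talebi2022,bo2025}, with the exact exponent.

\begin{lemma}[The Sharp Coercivity Lemma]\label{lem:coercivity}\leavevmode
\begin{enumerate}
\item Every sublevel set $\{\Delta\in\cD\mid f(\Delta)\leq\alpha\}$ is compact, and $\|\Delta\|_F\lesssim(1+f(\Delta))^{d/2}$ on $\cD$.
\item If $d\geq1$, then for every sufficiently large $\alpha$ there is $\Delta\in\cD$ with $f(\Delta)=\alpha$ and $\|\Delta\|_F\gtrsim\alpha^{d/2}$.
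\end{enumerate}
\end{lemma}

The proof uses a different set of tools and is given in Section \ref{sec:coercivity}. We note one consequence now. A ray from the origin must leave each sublevel set before it leaves the open set $\cD$. Since $f(0)=0$, it follows that $f$ takes every positive value.

A bound on the size of the sublevel sets does not, for a general function, prevent the gradient from being small. Here it does, because $f$ is a rational function. The next lemma is a variant of the Bochnak--\L ojasiewicz inequality at infinity (compare \cite{dacunto2005}), and we prove it by the usual method of selecting a curve. We rely on three standard facts \cite{bcr1998,vdd1998}.
\begin{itemize}
\item A set defined from semialgebraic sets by a first-order formula is semialgebraic.
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A nowhere vanishing semialgebraic curve $\gamma$ on $[1,\infty)$ has a convergent Puiseux expansion: for large $\alpha$, $\gamma(\alpha)=\alpha^bg(\alpha^{-1/\ell})$, where $b$ is rational, $\ell$ is a positive integer, and $g$ is real analytic near $0$ with $g(0)\neq0$.
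\end{itemize}

\begin{lemma}\label{lem:loj}
There are $\alpha_0\geq2$ and $\eta>0$ such that every $\Delta\in\cD$ with $f(\Delta)\geq\alpha_0$ satisfies
\[
f(\Delta)\leq\Bigl(\frac d2+f(\Delta)^{-\eta}\Bigr)\|\Delta\|_F\,\|\nabla f(\Delta)\|_F .
\]
\end{lemma}

\begin{proof}
The set $\cD$ is semialgebraic, because stability is equivalent to the existence of a quadratic Lyapunov function. The function $f$ is rational and smooth on $\cD$, because it is obtained by solving a Lyapunov equation. For each $\alpha\geq1$, the level set $\{f=\alpha\}$ is nonempty and compact, so $\|\Delta\|_F\|\nabla f(\Delta)\|_F$ attains its minimum on it. We select a minimizer $\gamma(\alpha)$ semialgebraically. It is nonzero since $f(0)=0$, and we write $\gamma(\alpha)=\alpha^bg(\alpha^{-1/\ell})$ as above.

We have $b\geq0$, since otherwise $\gamma(\alpha)\to0$ and $f(\gamma(\alpha))\to0$. We also have $b\leq d/2$, by Lemma \ref{lem:coercivity}(1). Differentiating the expansion gives $\alpha\gamma'(\alpha)=b\gamma(\alpha)+O(\alpha^{b-1/\ell})$. With $\eta=1/(2\ell)$, it follows that
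\[
\alpha\|\gamma'(\alpha)\|_F\leq\Bigl(\frac d2+\alpha^{-\eta}\Bigr)\|\gamma(\alpha)\|_F
\]
for all large $\alpha$. On the other hand, differentiating $f(\gamma(\alpha))=\alpha$ gives $1\leq\|\nabla f(\gamma(\alpha))\|_F\|\gamma'(\alpha)\|_F$. Together these prove the inequality at $\Delta=\gamma(\alpha)$. By the choice of $\gamma(\alpha)$, it then holds on the whole level set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:reduction}, the flow \eqref{eq:flow} keeps $(I-\Pi)L(t)$ fixed and moves $\Delta(t)$ according to $\dot\Delta=-\nabla f(\Delta)$. We abbreviate $f(t)=f(\Delta(t))$, so that $\dot f=-\|\nabla f\|_F^2$.

\smallskip
\textbf{Step 1: convergence.} The trajectory $\Delta(t)$ stays in a sublevel set, which is a compact subset of $\cD$ by Lemma \ref{lem:coercivity}. It therefore exists for all $t\geq0$. Since $J$ is nonincreasing along the flow, $\mu_0(L(t))\geq\mu_0(L_0)$, and Theorem \ref{thm:closed} gives $f(t)\leq e^{-\mu_0(L_0)t}f(0)$. From \eqref{eq:excess} and Lemma \ref{lem:gramian} we also have
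\begin{equation}\label{eq:growth}
f(\Delta)\geq\lambda_v\kappa_0(L)\|\Delta\|_F^2 .
\end{equation}
As $\kappa_0(L(t))\geq\kappa_0(L_0)$, we conclude that $\Delta(t)\to0$. This gives the stated limit.

\smallskip
\textbf{Step 2: the flow is at least as fast as claimed.} On $\{f\leq\alpha_0\}$ we have $\mu_0\gtrsim1$ and $(1+f)^{1-d}\asymp1$, so part 1 follows from Theorem \ref{thm:closed}. On $\{f\geq\alpha_0\}$, Lemmas \ref{lem:loj} and \ref{lem:coercivity}(1) give
\[
\|\nabla f\|_F\gtrsim f/\|\Delta\|_F\gtrsim f^{1-d/2},
\]
and part 1 follows again. Thus $-\dot f\gtrsim f(1+f)^{1-d}$ along every trajectory. This implies $\mu(\alpha)\gtrsim\min\{1,\alpha^{1-d}\}$ and
\[
T(\alpha,\varepsilon)\lesssim\int_\varepsilon^\alpha\frac{(1+u)^{d-1}}{u}\,du\lesssim\log(1/\varepsilon)+\int_1^\alpha u^{d-2}\,du .
\]
Since $\log(1/\varepsilon)\geq\log2$, this is the upper bound in part 3 in all three cases.

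\smallskip
\textbf{Step 3: slow trajectories near the minimum.} On the compact set $\{f\leq1\}$ we have $\|\nabla f(\Delta)\|_F\lesssim\|\Delta\|_F$, because $f$ is smooth and $\nabla f(0)=0$. By \eqref{eq:growth}, there is then a constant $c_0$ with $\|\nabla f\|_F^2\leq c_0f$ on this set. A trajectory with $f(0)=1$ therefore satisfies $f(t)\geq e^{-c_0t}$, and so
\begin{equation}\label{eq:local}
\mu(\alpha)\lesssim1,\qquad T(\alpha,\varepsilon)\gtrsim\log(1/\varepsilon)\gtrsim1 .
\end{equation}
This completes part 2 for $d\leq1$ and part 3 for $d=0$. It also settles the other cases when $\alpha$ lies in a bounded range, so from now on $d\geq1$ and $\alpha$ is large.

\smallskip
\textbf{Step 4: slow trajectories far from the minimum.} Start the flow at a point given by Lemma \ref{lem:coercivity}(2), so that $f(0)=\alpha$ and $\|\Delta(0)\|_F\gtrsim\alpha^{d/2}$. We first show that $\|\Delta(t)\|_F$ remains comparable to $f(t)^{d/2}$. (Tracking such a ratio along a gradient trajectory is an idea familiar from \cite{kmp2000}.) While $f(t)\geq\alpha_0$, Lemma \ref{lem:loj} and $\dot f\leq0$ give
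\[
\frac{d}{dt}\log\|\Delta\|_F\geq-\frac{\|\nabla f\|_F}{\|\Delta\|_F}=\frac{\dot f}{\|\Delta\|_F\|\nabla f\|_F}\geq\Bigl(\frac d2+f^{-\eta}\Bigr)\frac{\dot f}{f}.
\]
Integrating, and using $\int_1^\infty u^{-1-\eta}du=1/\eta$, we obtain
\[
\|\Delta(t)\|_F\geq e^{-1/\eta}\,\|\Delta(0)\|_F\,\bigl(f(t)/\alpha\bigr)^{d/2}.
\]
Together with Lemma \ref{lem:coercivity}(1), this yields constants $c_1,c_2>0$, independent of $\alpha$, such that
\begin{equation}\label{eq:valley}
c_1f(t)^{d/2}\leq\|\Delta(t)\|_F\leq c_2f(t)^{d/2}\qquad\text{whenever }f(t)\geq\alpha_0 .
\end{equation}

Fix $\theta\in(0,1)$ with $c_2\theta^{d/2}\leq c_1/2$, and let $t_j$ be the first time at which $f=\theta^j\alpha$. Suppose that $j\geq0$ and $\theta^{j+1}\alpha\geq\alpha_0$. By \eqref{eq:valley},
\[
\|\Delta(t_j)-\Delta(t_{j+1})\|_F\geq\tfrac12c_1(\theta^j\alpha)^{d/2},
\]
and \eqref{eq:energy} then gives
\begin{equation}\label{eq:stage}
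t_{j+1}-t_j\geq\tfrac14c_1^2(\theta^j\alpha)^{d-1}.
\end{equation}
All of these time intervals end before $f$ reaches $\varepsilon$.

If $d=1$, we sum \eqref{eq:stage} over the $\lfloor\log(\alpha/\alpha_0)/\log(1/\theta)\rfloor$ admissible values of $j$ and get $T(\alpha,\varepsilon)\gtrsim\log\alpha$. If $d\geq2$, the case $j=0$ gives $T(\alpha,\varepsilon)\geq t_1\gtrsim\alpha^{d-1}$. With \eqref{eq:local}, this proves part 3. Finally, the definition of $\mu(\alpha)$ gives $\theta\leq e^{-\mu(\alpha)t_1}$. Hence $\mu(\alpha)\leq\log(1/\theta)/t_1\lesssim\alpha^{1-d}$, which completes part 2.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} and Corollary \ref{cor:global} also hold for the lookahead filter $\tilde x_{t+1}=A\tilde x_t+L(y_t-C\tilde x_t)$, with $G=C$ in place of $G=CA$. For that filter the error covariance solves $\tilde P=(A-LC)\tilde P(A-LC)^\T+Q_w+LR_vL^\T$, and one sets $\Sigma_\delta=C\tilde PC^\T+R_v$ and $K=A\tilde PC^\T-L\Sigma_\delta$. The same quadratic expansion proves \eqref{eq:difference}. Beyond that identity, the proof of Theorem \ref{thm:main} uses only the relations $F(L)=A-LG$, $K(\LKF)=0$, $\Sigma_\delta\succeq R_v$ and $J\geq\Tr(W_oLR_vL^\T)$, which remain true. This determines exactly when the gradient dominance inequality of \cite{talebi2022} holds globally.
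\end{remark}

\section{The Sharp Coercivity Lemma}\label{sec:coercivity}

It remains to prove Lemma \ref{lem:coercivity}. Inequality \eqref{eq:growth} already gives $\|\Delta\|_F\lesssim(1+f)^{\nu/2}$, but $\nu$ can be far larger than $d$. Two different mechanisms limit the size of a gain.
\begin{itemize}
\item The gain can be reconstructed from the first few terms of the closed-loop impulse response. Each time step of this reconstruction costs a factor $\sqrt{1+f}$.
\item The gain can also be reconstructed by inverting a transfer matrix with Cramer's rule. Each row beyond the first costs a factor $\sqrt{1+f}$.
\end{itemize}
We will use the first mechanism for outputs with a small observability index and the second for the rest. This is where the quantity $k+r_k$ comes from.

Our first task is to encode gains as polynomial matrices. For a matrix function $Y(q)=\sum_jY^{(j)}q^j$ that is analytic near the closed unit disc, write
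\[
\|Y\|_{H^2}^2:=\frac1{2\pi}\int_0^{2\pi}\|Y(e^{\mathrm i\omega})\|_F^2\,d\omega=\sum_{j\geq0}\|Y^{(j)}\|_F^2 .
\]
Let $\nu=\nu_1\geq\dots\geq\nu_p\geq0$ be the observability indices of $(\bar A,\bar G)$, which are characterized by
\begin{equation}\label{eq:indices}
\#\{i\mid\nu_i>k\}=r_k\qquad(k\geq0).
\end{equation}
Let $\cP$ be the affine space of real $p\times p$ polynomial matrices $N(q)$ such that $N(0)=I$ and row $i$ has degree at most $\nu_i$. We call $N\in\cP$ \emph{stable} if $\det N(q)\neq0$ for $|q|\leq1$.

\begin{lemma}\label{lem:dictionary}
There is an affine bijection $\Delta\mapsto N_\Delta$ from $\R^{m\times p}$ onto $\cP$ with
\begin{equation}\label{eq:det}
\det N_\Delta(q)=\det(I-q\bar F(\Delta)).
\end{equation}
In particular, $\Delta\in\cD$ if and only if $N_\Delta$ is stable. Writing $N_{\rm KF}$ for the image of $\Delta=0$, we have, for $\Delta\in\cD$,
\[
\|\Delta\|_F\asymp\|N_\Delta-N_{\rm KF}\|_{H^2},\qquad 1+f(\Delta)\asymp\|N_\Delta^{-1}\|_{H^2}^2 .
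\]
\end{lemma}

\begin{proof}
We apply the dual of the Brunovsk\'y canonical form \cite{brunovsky1970} to the observable pair $(\bar A,\bar G)$. It provides a matrix $\Delta_b$, an invertible $S\in\R^{p\times p}$, and a basis $\{u_{ij}\mid1\leq i\leq p,\ 0\leq j<\nu_i\}$ of $\R^m$ such that $F_b:=\bar F(\Delta_b)$ satisfies
\[
F_bu_{i0}=0,\quad S\bar Gu_{i0}=\mathbf e_i,\qquad\text{and}\qquad F_bu_{ij}=u_{i,j-1},\quad S\bar Gu_{ij}=0\quad(j\geq1).
\]
Here $\mathbf e_i$ is the $i$th standard basis vector of $\R^p$, and indices $\nu_i=0$ correspond to zero rows of $S\bar G$. The matrix $\psi(q):=S\bar G(I-qF_b)^{-1}$ maps $u_{ij}$ to $q^j\mathbf e_i$. Therefore
\[
N_\Delta(q):=I+q\,\psi(q)(\Delta-\Delta_b)S^{-1}
\]
defines an affine bijection onto $\cP$. The first norm comparison follows, since the spaces are finite dimensional.

We have $\bar F(\Delta)=F_b-(\Delta-\Delta_b)\bar G$ and $\det(I-qF_b)=1$. The identity $\det(I+XY)=\det(I+YX)$ now gives \eqref{eq:det}. Direct multiplication gives $N_\Delta S\bar G=\psi\,(I-q\bar F(\Delta))$ and $q\psi\Delta=(N_\Delta-N_{\rm KF})S$. For $\Delta\in\cD$, these imply
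\[
I-q\,\bar G(I-q\bar F(\Delta))^{-1}\Delta=S^{-1}N_\Delta^{-1}N_{\rm KF}S .
\]
Multiplying by $\Sigma^{1/2}$ on the right and comparing Taylor coefficients with \eqref{eq:f}, we find
\[
\Tr\Sigma+f(\Delta)=\bigl\|S^{-1}N_\Delta^{-1}N_{\rm KF}S\Sigma^{1/2}\bigr\|_{H^2}^2 .
\]
The factors $S^{-1}$ and $N_{\rm KF}S\Sigma^{1/2}$ do not depend on $\Delta$. They and their inverses are bounded on the unit circle, because $N_{\rm KF}$ is stable and $\Sigma\succ0$. This proves the second comparison.
\end{proof}

The problem is now to bound a stable polynomial matrix in terms of its inverse. For a nonnegative function $\phi$ on the unit circle, let
\[
\cM(\phi):=\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\log\phi(e^{\mathrm i\omega})\,d\omega\Bigr)
\]
be its geometric mean. It is monotone and multiplicative in $\phi$, and it is at most the root mean square of $\phi$. We use two classical inequalities. Jensen's formula gives $\cM(|h|)\geq|h(0)|$ for every scalar function $h$ that is analytic near the closed disc. Mahler's inequality \cite{mahler1960} says that, for a scalar polynomial $h$ of degree at most $\nu$, the absolute values of the coefficients sum to at most $2^\nu\cM(|h|)$.

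\begin{lemma}[Polynomial Form of the Coercivity Lemma]\label{lem:polynomial}\leavevmode
\begin{enumerate}
\item Every stable $N\in\cP$ satisfies $\|N\|_{H^2}\lesssim\|N^{-1}\|_{H^2}^{\,d}$.
\item If $d\geq1$, there is a continuous family of stable matrices $\widetilde N_\tau\in\cP$, $\tau\geq0$, with $\|\widetilde N_\tau^{-1}\|_{H^2}^2=p+d\tau^2$ and $\|\widetilde N_\tau\|_{H^2}\geq\tau^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=N^{-1}$ and $M=\|H\|_{H^2}$. The function $H$ is analytic near the closed disc, and $H(0)=I$, so $M\geq1$.

We begin with an auxiliary claim. Let $1\leq s\leq p$, let $B$ be the leading $s\times s$ block of $H$, and let $Y$ be an $s\times p$ polynomial matrix of degree at most $\nu$. Then
\begin{equation}\label{eq:division}
\|Y\|_{H^2}\lesssim M^{s-1}\|BY\|_{H^2}.
\end{equation}
To see this, write $(\det B)Y=\adj(B)\,BY$. Each singular value of $\adj(B)$ is a product of $s-1$ singular values of $B$. Hence every entry of $Y$ satisfies, on the unit circle,
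\[
|\det B|\,|Y_{ij}|\leq\|H\|_F^{s-1}\|BY\|_F .
\]
Since $\det B(0)=1$, Jensen's formula gives $\cM(|\det B|)\geq1$. Taking geometric means, we obtain $\cM(|Y_{ij}|)\leq M^{s-1}\|BY\|_{H^2}$, and Mahler's inequality proves \eqref{eq:division}.

By the definition \eqref{eq:d} of $d$, part 1 follows from the next two bounds. Only $0\leq k\leq\nu$ need be considered, since $r_k=0$ for $k\geq\nu$.

\smallskip
\textbf{The bound $\|N\|_{H^2}\lesssim M^{p-1}$.} Apply \eqref{eq:division} with $s=p$ and $Y=N$, so that $BY=I$.

\smallskip
\textbf{The bound $\|N\|_{H^2}\lesssim M^{k+r_k}$.} From $NH=I$ we get $N^{(j)}=-\sum_{i<j}N^{(i)}H^{(j-i)}$ for $j\geq1$. Every Taylor coefficient of $H$ has norm at most $M$, so induction gives $\|N^{(j)}\|\leq(1+M)^j$.

Let $s=r_k$. Split $N$ into its first $s$ rows $N_{\rm top}$ and its remaining rows $N_{\rm bot}$. By \eqref{eq:indices}, $N_{\rm bot}$ has degree at most $k$, and therefore
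\[
\sup_{|q|=1}\|N_{\rm bot}(q)\|_F\lesssim M^k .
\]
If $s=0$ we are done, and if $s=p$ the previous bound is stronger than the one we need. Otherwise, write the first $s$ rows of $H$ as $(B\ \ B')$. The first $s$ rows of the identity $HN=I$ read
\[
BN_{\rm top}=(I_s\ \ 0)-B'N_{\rm bot}.
\]
Thus $\|BN_{\rm top}\|_{H^2}\lesssim M^{k+1}$, and \eqref{eq:division} gives $\|N_{\rm top}\|_{H^2}\lesssim M^{k+s}$. This completes part 1.

\smallskip
For part 2, note that $d+1\leq p$, so we may define the shift $V:=\sum_{i=1}^d\mathbf e_i\mathbf e_{i+1}^\T$ and
\[
\widetilde N_\tau(q):=(I-\tau qV)^{-1}=\sum_{j=0}^d\tau^jq^jV^j .
\]
For $i\leq d$, row $i$ of this matrix has degree at most $d+1-i$, and the other rows are constant. Taking $k=d-i$ in \eqref{eq:d} gives $r_{d-i}\geq i$, which by \eqref{eq:indices} means $\nu_i\geq d+1-i$. Hence $\widetilde N_\tau\in\cP$. Its determinant is $1$, so it is stable. Its inverse $I-\tau qV$ has squared norm $p+d\tau^2$, and its $(1,d+1)$ entry is $\tau^dq^d$.
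\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coercivity}]
The bound in part 1 follows from Lemmas \ref{lem:dictionary} and \ref{lem:polynomial}(1). It shows that the sublevel sets are bounded, and we must check that they are closed in $\R^{m\times p}$. Let $\Delta_j\in\cD$ converge to $\Delta$, with $f(\Delta_j)\leq\alpha$. Then $\rho(\bar F(\Delta))\leq1$, so by \eqref{eq:det} the polynomial $\det N_\Delta$ has no zeros in the open disc. On the circle, $N_{\Delta_j}^{-1}\to N_\Delta^{-1}$ at all but finitely many points. The norms $\|N_{\Delta_j}^{-1}\|_{H^2}$ are bounded, so Fatou's lemma shows that $N_\Delta^{-1}$ is square integrable on the circle. Being rational, it has no poles there, and neither does its determinant $1/\det N_\Delta$. Thus $\Delta\in\cD$, and $f(\Delta)\leq\alpha$ by continuity.

For part 2, let $\Delta_\tau\in\cD$ correspond to $\widetilde N_\tau$. By Lemmas \ref{lem:dictionary} and \ref{lem:polynomial}(2), for large $\tau$ we have $f(\Delta_\tau)\asymp\tau^2$ and $\|\Delta_\tau\|_F\gtrsim\tau^d$. The function $\tau\mapsto f(\Delta_\tau)$ is continuous, so it takes every sufficiently large value $\alpha$, and the corresponding point satisfies $\|\Delta_\tau\|_F\gtrsim\alpha^{d/2}$.
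\end{proof}

\section{Conclusion}

We have strengthened the convergence theorem of \cite{bo2025} in three ways. First, gradient flow on the innovations loss converges under the classical detectability and stabilizability conditions, with an explicit limit and a closed-form rate. Second, the best rate and the worst-case convergence time are determined, up to constants depending on the system, by the integer $d$ in \eqref{eq:d}. Third, a rank test decides whether the loss is globally gradient dominated, and every system with one or two outputs passes it.

Our two rates have complementary limitations. The rate in Theorem \ref{thm:closed} is explicit, but its exponent is generally not optimal. The exponents in Theorem \ref{thm:main} are optimal, but the constants come from a semialgebraic argument and are not computed. We do not know a closed-form rate with the optimal exponent, even for two outputs. The results also concern the exact flow. For iterations with a finite step size or with stochastic gradients, the smoothness of the loss enters as well, and we have not determined the sharp dependence on the initial gain.

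\end{document}
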